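# The Price of Ill-Conditioning in Covariance Matrix Estimation on Compressed Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening, discriminant analysis and generalized least squares need a covariance estimate with small relative error in every direction. Uncompressed Gaussian samples provide one at a cost independent of the condition number $\kappa$. The guarantee of Chen, Lyu and King (2017) for data-aware sampling provides one only with a sample size proportional to $\kappa^2$. We prove that this loss is unavoidable. Suppose that independent $d$-dimensional Gaussian vectors are each compressed separately, and once, into $b$ bits by arbitrary data-aware rules, where $2\le b\le d/\mathrm{polylog}(d\kappa/\epsilon)$. Without feedback, $\widetilde\Theta(\kappa^2d^3/(b^2\epsilon^2))$ vectors are necessary and sufficient for a small relative error $\epsilon$. With any fixed number $R$ of rounds, the optimal power of the condition number is $\kappa^{2/R}$, and our bounds agree up to a factor $d^{2-2/R}$ and logarithms. Without feedback, a weaker polynomial lower bound persists in high dimension until $b$ is of order $d\log\kappa$.

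## 1. Introduction

Many procedures use a covariance matrix through its inverse. Examples include linear and quadratic discriminant analysis, generalized least squares, the whitening step of independent component analysis, and the Capon beamformer. Directions of small variance matter greatly in these tasks. A natural requirement on an estimate $\mathbf C_e$ of $\mathbf C\in\mathbb R^{d\times d}$ is therefore

$$(1-\epsilon)\mathbf C\preceq \mathbf C_e\preceq(1+\epsilon)\mathbf C. \tag{1}$$

For Gaussian data, the sample covariance satisfies Eq. (1) with $O(d/\epsilon^2)$ vectors, whatever the spectrum of $\mathbf C$.

When the vectors are collected at remote sites, they are often compressed before reaching a fusion center. Motivated by the applications above, Chen, Lyu and King (2017) proposed keeping $m$ entries of each vector, sampled with probabilities that depend on the vector. For $n$ Gaussian vectors, their Corollary 2 gives

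$$\|\mathbf C_e-\mathbf C\|_2\le \widetilde O\Big(\frac{d^2}{nm}+\frac dm\sqrt{\frac dn}\Big)\|\mathbf C\|_2. \tag{2}$$

If $\mathbf C$ has condition number $\kappa$, then Eq. (2) yields Eq. (1) with $n=\widetilde O(\kappa^2d^3/(m^2\epsilon^2))$.

One might hope that a better data-aware rule removes the factor $\kappa^2$. Each site sees its whole vector exactly, and it may compute any nonlinear function of that vector. The center may also learn the directions of large variance first, and then decode the same messages again.

In this paper, we show that such methods cannot remove the factor. We assume Gaussian vectors that are compressed separately and used once, with $\epsilon\le1/100$ and $\kappa\ge640$. Our contributions are as follows.

- First, for $2\le b\le d/\mathrm{polylog}(d\kappa/\epsilon)$ bits per vector and no feedback, we determine the sample complexity of Eq. (1) up to logarithms. It is $\kappa^2d^3/(b^2\epsilon^2)$.
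- Second, in the same range and for every fixed $R$, we show that the optimal power of $\kappa$ with $R$ rounds is $2/R$. A gap of $d^{2-2/R}$, up to logarithms, remains between the bounds.
- Third, we treat long messages. For $d\ge34$, a scheme without feedback needs $\Omega(\sqrt\kappa/d^2)$ vectors even when $b$ is a small constant times $d\log\kappa$.

Section 2 reviews earlier work. Section 3 presents the constructions and results, and Section 4 concludes. The appendix contains the proofs.

## 2. Related Work

Azizyan et al. (2015) analyze covariance estimation from independent random projections and prove lower bounds for that measurement scheme. Pourkamali-Anaraki and Becker (2017) combine a preconditioning transform with uniform sampling. Chen et al. (2017; 2020) make the sampling data-aware. These guarantees measure additive error. Our lower bounds concern Eq. (1) and allow arbitrary nonlinear encoders.

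For such encoders, Barnes et al. (2020) bound the trace of the Fisher information of a $b$-bit message by $O(b^2)$ when the score is sub-exponential. Their method gives the $\kappa$-free term of our Theorem 1. It also applies under unlimited feedback, so by our Theorem 2 it cannot give any power of $\kappa$. Covariance estimation with the features split across sites is a different problem; see Tan and Han (2026).

Interaction is known to help in learning large-margin classifiers (Dagan & Feldman, 2020), in structured mean estimation (Acharya et al., 2022), and in adapting to an unknown variance (Cai & Wei, 2022). To our knowledge, no lower bound polynomial in $\kappa$ was known for Eq. (1) with arbitrary encoders.

The closest technique is that of Klartag and Regev (2011). They use hypercontractivity to show that a random equator samples a large subset of the sphere accurately. Our Lemma 2 and the first step of Lemma 3 are Gaussian versions of their argument. The additional difficulty here is to control second derivatives transverse to a random subspace, and to sum them over about $d^2$ directions without losing a power of $d$.

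Round elimination is a classical idea (Miltersen et al., 1998). Our upper bound combines recursive preconditioning (Kamath et al., 2019) with doubly dithered one-bit quantization (Dirksen et al., 2022). We claim no novelty for these ingredients.

## 3. Our Approach

We first define the model. We then describe the hard instances and an algorithm, and state the results.

### 3.1. Preliminaries

We write $\|\cdot\|_2$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout,

$$d\ge6,\qquad b\ge2,\qquad \kappa\ge640,\qquad 0<\epsilon\le\tfrac1{100},\qquad L=\log(d\kappa/\epsilon).$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A tilde also hides powers of $L$.

The data $\mathbf x_1,\dots,\mathbf x_n$ are i.i.d. from $\mathcal N(\mathbf 0,\mathbf C)$, where $\kappa^{-1}\mathbf I\preceq\mathbf C\preceq\mathbf I$. An *encoder* is a family of measurable functions $\psi_M\ge0$, indexed by $M\in\{0,1\}^b$, that sum to one. It maps $\mathbf x$ to the message $M$ with probability $\psi_M(\mathbf x)$.

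An *$R$-round scheme* divides the vectors in advance into $R$ groups. Each vector has its own encoder, which may depend on a shared random seed and on all messages from earlier groups. The center computes $\mathbf C_e$ from the messages and the seed. Thus $R=1$ means no feedback, as in the algorithm of Chen et al. (2017).

Let $n_R$ be the least $n$ for which some $R$-round scheme satisfies Eq. (1) with probability at least $2/3$ for every admissible $\mathbf C$.

### 3.2. Method and Algorithm

The hard instances hide a Gaussian vector $\mathbf x'$ behind a random linear map:

$$\mathbf x=(\mathbf u,\ \mathbf B\mathbf u+\sqrt\delta\,\mathbf x'),\qquad \mathbf u\sim\mathcal N(\mathbf 0,\mathbf I). \tag{3}$$

An encoder that knows $\mathbf B$ can recover $\mathbf x'$. For an encoder chosen independently of $\mathbf B$, we prove nearly the same information bound as if $\mathbf B\mathbf u$ were fresh noise of unit size. This holds even when $\mathbf B$ is given to the center afterwards. Nesting Eq. (3) $R$ times gives an instance in which each round can remove only one layer.

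Algorithm 1 gives the upper bound. Each round refines an upper estimate $\mathbf U$ of $\mathbf C$, which the next group uses to precondition its vectors.

**Algorithm 1.** Preconditioned one-bit sampling.

*Input:* $R$ groups of equal size, $k=\lfloor b/2\rfloor$, an accuracy $\gamma$, and a clipping level $t$.

1. Set $\mathbf U=\mathbf I$. Perform steps 2–5 for each group in turn.
2. For each vector $\mathbf x$, let $\bar{\mathbf z}$ be $\mathbf U^{-1/2}\mathbf x$ with its entries clipped to $[-t,t]$.
3. Draw a uniform $k$-subset $S$ of the coordinates from the seed. Send independent signs $s_j$ with mean $\bar z_j/t$, for $j\in S$. The center forms $\mathbf y=(td/k)\sum_{j\in S}s_j\mathbf e_j$.
4. Repeat step 3 independently to obtain $\mathbf y'$.
5. Let $\mathbf Z$ be the symmetric part of the group average of $\mathbf y\mathbf y'^T$. Replace $\mathbf U$ by $\mathbf U^{1/2}(\mathbf Z+\gamma\mathbf I)\mathbf U^{1/2}$. Stop if this is not positive definite.

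*Output:* $\mathbf C_e=\mathbf U$.

### 3.3. Primary Provable Results

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $RbL^6\le c_0d$, then*

$$n_R\gtrsim\frac1{R^6L^4b^2}\left[\frac{d^3}{\epsilon^2}+d\Big(\frac{d\kappa}{\epsilon}\Big)^{2/R}\right]. \tag{4}$$

Algorithm 1 attains the same powers of $\kappa$, $\epsilon$ and $b$.

**Theorem 2.** *If $b\le d$ and $R\le d$, then*

$$n_R\lesssim RL^3\,\frac{d^3}{b^2}\left[\frac1{\epsilon^2}+\Big(\frac\kappa\epsilon\Big)^{2/R}\right]. \tag{5}$$

For $R=1$ the powers of $d$ agree as well.

**Corollary 1.** *If $bL^6\le c_0d$, then $n_1=\widetilde\Theta\big(\kappa^2d^3/(b^2\epsilon^2)\big)$.*

**Remark 1.** A message of Chen et al. (2017) consists of $m$ entries, their indices, and two norms. With $O(L)$ bits per number, it has $O(mL)$ bits. Let $m$ be at most a small constant times $d/L^7$. By Corollary 1, no one-round scheme with messages of this size improves the sample size obtained from Eq. (2) by more than logarithms. This covers every choice of sampling probabilities and every decoder. It does not cover real numbers sent with infinite precision.

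**Remark 2.** With $R=\lceil L\rceil$, Eq. (5) becomes $\widetilde O(d^3/(b^2\epsilon^2))$. Feedback therefore saves the entire factor $\kappa^2$, up to logarithms. Each additional round can also give a polynomial saving. For fixed $R$ and $\epsilon$, and $\kappa\ge d^{R(R+1)}$ within the range of Theorem 1, Eqs. (4) and (5) give $n_R/n_{R+1}=\widetilde\Omega(d^{2/R})$.

The two theorems also determine how many rounds a polynomial sample size requires.

**Corollary 2.** *Let $\epsilon=1/100$, $\kappa\ge d$ and $bL^7\le c_0d$. The least $R$ with $n_R\le d^5$ is $\Theta(\log\kappa/\log d)$.*

Finally, we remove the restriction on the message length, at the cost of a smaller exponent.

**Theorem 3.** *For every $b$,*

$$n_1\gtrsim \frac{\kappa}{d^2}\,\big(2^b\kappa\big)^{-8/(d-2)}. \tag{6}$$

*In particular, $n_1\gtrsim\sqrt\kappa/d^2$ if $d\ge34$ and $b\le\frac{d-2}{32}\log_2\kappa$.*

The central step toward Theorem 1 is Lemma 4 in the appendix. We examine one entry of the hidden covariance at a time, so that only two rows of $\mathbf B$ need to be random. The derivative of a message probability is then close to a polynomial of degree $O(L)$ in those rows. Such a polynomial retains most of its size under noise of variance about $1/L$. After adding this noise, an integration by parts expresses all entries through a single matrix, whose Frobenius norm is controlled by the message length.

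### 3.4. Computational Complexity

Table 1 compares the costs of achieving Eq. (1). Algorithm 1 takes $O(bd)$ time per vector at a site. The center takes $O(b^2)$ time per vector and $O(d^3)$ per round, and broadcasts one matrix between rounds. The lower bounds place no limit on computation or on the length of the feedback.

*Table 1. Sample sizes up to logarithms, for fixed $R$ and $\epsilon$ in the range of Theorem 1.*

| Method | Message | Rounds | Vectors |
|---|---|---|---|
| No compression | $d$ numbers | 1 | $d$ |
| Chen et al. (2017) | $O(m)$ numbers | 1 | $\kappa^2d^3/m^2$ |
| Algorithm 1 | $b$ bits | $R$ | $\kappa^{2/R}d^3/b^2$ |
| Lower bound | $b$ bits | 1 | $\kappa^2d^3/b^2$ |
| Lower bound | $b$ bits | $R$ | $\kappa^{2/R}d^{1+2/R}/b^2$ |

## 4. Conclusion

For separately compressed Gaussian vectors in the range of Theorem 1, data-aware encoding cannot avoid a quadratic dependence on the condition number without feedback. With $R$ rounds, the optimal exponent is $2/R$.

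We have not closed the gap of $d^{2-2/R}$ for $R\ge2$, or determined the exponent for messages longer than $d/\mathrm{polylog}(d\kappa/\epsilon)$ bits. Schemes that encode several vectors jointly, or revisit a vector in a later round, lie outside our model.

# Appendix

## A. Preliminaries

For a function $F$ of a standard Gaussian vector or matrix $\mathbf G$, let $F_{=k}$ be its Hermite component of degree $k$. Define $F_{<k}$ and $F_{\ge k}$ accordingly. For $|\rho|\le1$ and an independent copy $\boldsymbol\Xi$ of $\mathbf G$, put

$$T_\rho F(\mathbf G)=\mathbb E_{\boldsymbol\Xi}F\big(\rho\mathbf G+\sqrt{1-\rho^2}\,\boldsymbol\Xi\big)=\sum_k\rho^kF_{=k}(\mathbf G).$$

This operator is a contraction on $L^1$. We use the following standard facts.

**(F1) Hypercontractivity** (Nelson, 1973). A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^s}\le(s-1)^{k/2}\|P\|_{L^2}$ for $s\ge2$.

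**(F2) Concentration.** A standard Gaussian matrix with at most $d$ rows and columns satisfies $\mathbb P(\|\mathbf G\|_2>3\sqrt d)\le e^{-d/2}$ and $\mathbb E\|\mathbf G\|_2^4\lesssim d^2$. A standard Gaussian vector of dimension at most $d$ satisfies $\mathbb P(\|\mathbf u\|_2>2\sqrt d)\le e^{-d/2}$. Independent uniform points on the unit sphere of $\mathbb R^p$ satisfy $\mathbb P(|\langle\omega,\omega'\rangle|>\theta)\le2e^{-p\theta^2/2}$.

**(F3) Information.** For message probabilities $P_M(\Theta)$ that depend on a symmetric matrix, let

$$J=\sum_M\|\nabla_\Theta P_M\|_F^2/P_M$$

be the trace of the Fisher information. Suppose that $\Theta$ is a $\beta$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector $W$. Let $\Pi$ be a finite sequence of messages with positive, smooth probabilities. Then

$$I(W;\Pi)\le\frac{\beta^2}{2}\sum_i\mathbb E J_i, \tag{7}$$

where $J_i$ refers to the $i$-th message given the earlier ones.

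To obtain Eq. (7), apply the inequality $\mathrm{Ent}(P)\le\frac12\mathbb E[\|\nabla P\|_2^2/P]$ of Gross (1975) to the probability of each transcript, and sum. The scores of successive messages are orthogonal because each has conditional mean zero. See Aras et al. (2019) for this use of the inequality.

**Lemma 1.** *Let $\ell\ge2$ and $e^{-\ell}\le f\le1$. For standard Gaussian $\mathbf w$, and for $\omega$ uniform on the unit sphere of $\mathbb R^p$,*

$$\|\mathbb E[f(\mathbf w)(\mathbf w\mathbf w^T-\mathbf I)]\|_F\le4\ell\,\mathbb Ef,\qquad \|\mathbb E[f(\omega)(p\,\omega\omega^T-\mathbf I)]\|_F\le4\ell\,\mathbb Ef.$$

*If $\Theta\succ0$ and $F(\mathbf y,\Theta)=\mathbb Ef(\mathbf y+\Theta^{1/2}\mathbf w)$, then*

$$\nabla_\Theta F=\tfrac12\nabla_{\mathbf y}^2F,\qquad\|\nabla^2_{\mathbf y}F\|_F\le4\ell\|\Theta^{-1}\|_2\,F. \tag{8}$$

*Proof.* For symmetric $\mathbf S$ with $\|\mathbf S\|_F=1$, (F1) gives $\|\mathbf w^T\mathbf S\mathbf w-\mathrm{Tr}\,\mathbf S\|_{L^\ell}\le\sqrt2\,\ell$. The conjugate norm of $f$ is at most $(\mathbb Ef)^{1-1/\ell}\le e\,\mathbb Ef$. Hölder's inequality proves the first bound. Applying it to $f(\mathbf w/\|\mathbf w\|_2)$ proves the second.

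Differentiating the Gaussian density gives

$$2\nabla_\Theta F=\nabla^2_{\mathbf y}F=\Theta^{-1/2}\,\mathbb E\big[f(\mathbf y+\Theta^{1/2}\mathbf w)(\mathbf w\mathbf w^T-\mathbf I)\big]\,\Theta^{-1/2},$$

and Eq. (8) follows. ∎

We also need an averaging operator. Let $\mathbf G$ be a standard Gaussian matrix with $p$ columns and one or two rows, and let $\omega$ be an independent uniform unit vector. Define

$$\mathcal AF(\mathbf G)=\mathbb E_\omega F(\omega,\mathbf G\omega).$$

The vector $\mathbf v=\mathbf G\omega$ is standard Gaussian and independent of $\omega$. Hence $\mathcal A$ preserves means and is a contraction on $L^1$ and $L^2$.

Expand $F(\omega,\mathbf v)=\sum_\alpha F_\alpha(\omega)H_\alpha(\mathbf v)$ in orthonormal Hermite polynomials. As a function of $\mathbf G$, the polynomial $H_\alpha(\mathbf G\omega)$ has pure Hermite degree $|\alpha|$. Moreover,

$$\mathbb E_{\mathbf G}[H_\alpha(\mathbf G\omega)H_{\alpha'}(\mathbf G\omega')]=\mathbf 1_{\alpha=\alpha'}\langle\omega,\omega'\rangle^{|\alpha|}.$$

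It follows that

$$\|(\mathcal AF)_{\ge k}\|_{L^2}^2=\mathbb E_{\omega,\omega'}\sum_{|\alpha|\ge k}F_\alpha(\omega)F_\alpha(\omega')\langle\omega,\omega'\rangle^{|\alpha|}. \tag{9}$$

## B. Information Behind a Random Linear Map

In Appendices B and C we assume $RbL^6\le c_0d$, with $c_0$ sufficiently small. Set

$$p=\lfloor d/(2R)\rfloor,\qquad \ell=b+4L,\qquad K=\lceil L\rceil,\qquad \eta=e^{-10K},$$

$$V=\sqrt{40K},\qquad\lambda=e^{-10}K^{-1/2},\qquad\rho=e^{-1/K},\qquad\tau=\sqrt{1-\rho^2}.$$

Then $p$ is large, $16\ell\le d$, $\lambda^K\le\eta$ and $\tau^2\ge1/K$. In Lemmas 2 and 3, $\mathbf G$ has two rows, so $\mathbb P(\|\mathbf v\|_2>V)=\eta^2$.

**Lemma 2.** *Let $e^{-\ell}\le f(\omega,\mathbf v)\le1$ and $\mu=\mathbb Ef$. If $|F|\le f\,\mathbf 1\{\|\mathbf v\|_2\le V\}$, then*

$$\|(\mathcal AF)_{\ge k}\|_{L^2}\le2\mu\lambda^k\qquad(1\le k\le K).$$

*Proof.* The recurrence $\sqrt{j+1}\,H_{j+1}(v)=vH_j(v)-\sqrt j\,H_{j-1}(v)$ gives $|H_\alpha(\mathbf v)|\le(V+1)^{|\alpha|}$ when $\|\mathbf v\|_2\le V$. Thus

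$$|F_\alpha(\omega)|\le(V+1)^{|\alpha|}\,\mathbb E_{\mathbf v}f(\omega,\mathbf v).$$

Put $\theta=\lambda^2/(2(V+1)^2)$. There are $j+1\le2^j$ multi-indices of degree $j$. So the pairs with $|\langle\omega,\omega'\rangle|\le\theta$ contribute at most $\mu^2\sum_{j\ge k}\lambda^{2j}\le2\mu^2\lambda^{2k}$ to Eq. (9).

For the remaining pairs, the inner sum in Eq. (9) is at most one in absolute value, by Cauchy–Schwarz and Parseval. By (F2), they contribute at most $2e^{-p\theta^2/2}$.

Now $p\theta^2\gtrsim d/(RL^4)\ge bL^2/c_0$, whereas $\ell+K\log(1/\lambda)\lesssim bL^2$. For small $c_0$, we obtain $e^{-p\theta^2/2}\le e^{-2\ell}\lambda^{2K}\le\mu^2\lambda^{2k}$. ∎

The next lemma bounds a Fisher information using a representation that holds only after noise is added.

**Lemma 3.** *Let $e^{-\ell}\le f\le1$ and $|\phi|\le\Lambda f$. Put*

$$h=\mathcal Af,\qquad g=\mathcal A\phi,\qquad\mu=\mathbb Ef,\qquad\nu=\mathbb E[f\,\mathbf 1\{\|\mathbf v\|_2>V\}].$$

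*Let $\mathbf G'=\rho\mathbf G+\tau\boldsymbol\Xi$. Suppose that a square-integrable $Y=Y(\mathbf G,\boldsymbol\Xi)$ satisfies $T_\rho g(\mathbf G)=\mathbb E[h(\mathbf G')Y\mid\mathbf G]$. Then*

$$\mathbb E[g^2/h]\lesssim\mathbb E[h(\mathbf G')Y^2]+\Lambda^2\big(\sqrt\eta\,\mu+\nu/\eta\big).$$

*Proof.* Since $|g|\le\Lambda h$, the left side is at most $\Lambda^2\mu$. This settles the case $\nu>\eta\mu$. Assume that $\nu\le\eta\mu$. Let $f^\circ$ and $\phi^\circ$ be $f$ and $\phi$ multiplied by $\mathbf 1\{\|\mathbf v\|_2\le V\}$.

*Step 1: $h$ is nearly constant.* Write $h=\mu+Q+E$, where $Q=\sum_{1\le k<K}(\mathcal Af^\circ)_{=k}$. Then

$$E=\mathcal A(f-f^\circ)-\nu+(\mathcal Af^\circ)_{\ge K},$$

so Lemma 2 gives $\|E\|_{L^1}\le4\eta\mu$. Lemma 2 and (F1) also give

$$\|Q\|_{L^{10K}}\le2\mu\sum_{k\ge1}(\sqrt{10K}\,\lambda)^k\le\mu/100.$$

Let $\mathcal B=\{|h-\mu|>\mu/2\}$. By Markov's inequality, $\mathbb P(\mathcal B)\le25^{-10K}+16\eta\le17\eta$. Therefore

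$$\mathbb E[h\mathbf 1_{\mathcal B}]\le17\eta\mu+\frac\mu{100}\sqrt{17\eta}+4\eta\mu\le\sqrt\eta\,\mu. \tag{10}$$

*Step 2: $g$ is nearly a polynomial.* Let $P=(\mathcal A\phi^\circ)_{<K}$. Applying Lemma 2 to $\phi^\circ/\Lambda$ gives $\|g-P\|_{L^1}\le3\Lambda\eta\mu$.

Outside $\mathcal B$, we have $h\ge\mu/2$ and $|g|\le2\Lambda\mu$, and we use $g^2\le P^2+2|g|\,|g-P|$. On $\mathcal B$, we use $g^2/h\le\Lambda^2h$ and Eq. (10). Together these give

$$\mathbb E[g^2/h]\lesssim\|P\|_{L^2}^2/\mu+\Lambda^2\sqrt\eta\,\mu. \tag{11}$$

*Step 3: adding noise.* Let $Z=T_\rho P$. Since $P$ has degree below $K$, we have $\|P\|_{L^2}\le e\|Z\|_{L^2}$. Put

$$S=\mathbb E[h(\mathbf G')Y^2],\qquad U=\mathbb E[h(\mathbf G')Y\,\mathbf 1\{\mathbf G'\notin\mathcal B\}\mid\mathbf G].$$

Jensen's inequality gives $\|U\|_{L^2}\le\sqrt{2\mu S}$. The hypothesis on $Y$, Cauchy–Schwarz and Eq. (10) give

$$\|Z-U\|_{L^1}\le3\Lambda\eta\mu+\eta^{1/4}\sqrt{\mu S}.$$

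Let $\bar Z=Z\,\mathbf 1\{|Z|\le2\cdot3^K\|Z\|_{L^2}\}$. By (F1), $\mathbb EZ^4\le9^K\|Z\|_{L^2}^4$. Hence

$$\tfrac34\|Z\|_{L^2}^2\le\mathbb E[Z\bar Z]\le\|Z\|_{L^2}\big(\|U\|_{L^2}+2\cdot3^K\|Z-U\|_{L^1}\big).$$

As $3^K\eta^{1/4}\le1$, it follows that $\|P\|_{L^2}\lesssim\sqrt{\mu S}+\Lambda\eta^{3/4}\mu$. Substituting into Eq. (11) completes the proof. ∎

Call an encoder *positive* if $\psi_M\ge e^{-\ell}$ everywhere, for every $M$. For a matrix $\mathbf G$, let $\mathbf B(\mathbf G)$ be the Frobenius projection of $\mathbf G/\sqrt d$ onto the convex set $\{\|\mathbf B\|_2\le3\}$. This map is $d^{-1/2}$-Lipschitz in Frobenius norm.

**Lemma 4.** *Let $2\le q\le d-p$. Fix a positive encoder on $\mathbb R^{p+q}$ and a $q\times q$ matrix $\Theta\succeq\mathbf I/\kappa$. Let $P_M(\mathbf G,\Theta)$ be the probability of message $M$ on input*

$$\big(\mathbf u,\ \mathbf B(\mathbf G)\mathbf u+\Theta^{1/2}\mathbf w\big),$$

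*where $\mathbf u$ and $\mathbf w$ are independent standard Gaussian vectors. For standard Gaussian $\mathbf G\in\mathbb R^{q\times p}$,*

$$\mathbb E_{\mathbf G}\sum_M\frac{\|\nabla_\Theta P_M\|_F^2}{P_M}\le\mathcal J,$$

*where $\mathcal J$ is an absolute constant times $R^4\ell^2L^2$.*

*Proof.* Write $\mathbf u=a\sqrt d\,\omega$ with $a>0$ and $\|\omega\|_2=1$. The function $(\mathbf X,t)\mapsto\|\mathbf X\|_F^2/t$ is convex, so we may condition on $a$ and average afterwards.

By Eq. (8), the conditional information never exceeds $(2\ell\kappa)^2$. By (F2), the event that $a>2$ or $\|\mathbf G\|_2>3\sqrt d$ therefore contributes at most $8\ell^2\kappa^2e^{-d/2}\le1$. Outside this event, $\mathbf B(\mathbf G)=\mathbf G/\sqrt d$.

Fix $a\le2$. For $\mathbf v\in\mathbb R^q$, define

$$f_M(\omega,\mathbf v)=\mathbb E_{\mathbf w}\,\psi_M(a\sqrt d\,\omega,\ a\mathbf v+\Theta^{1/2}\mathbf w),$$

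$$h_M(\mathbf G)=\mathbb E_\omega f_M(\omega,\mathbf G\omega),\qquad g_M^{jk}(\mathbf G)=\mathbb E_\omega(\partial_j\partial_kf_M)(\omega,\mathbf G\omega),$$

where the derivatives are in $\mathbf v$. By Eq. (8), $\nabla_\Theta f_M=\nabla_{\mathbf v}^2f_M/(2a^2)$, and $|\partial_j\partial_kf_M|\le\Lambda f_M$ with $\Lambda=16\ell\kappa\le e^L$. Also $\mathbb Ea^{-4}=d^2/((p-2)(p-4))\lesssim R^2$. It thus suffices to prove

$$\sum_{j,k}\sum_M\mathbb E\big[(g_M^{jk})^2/h_M\big]\lesssim R^2\ell^2L^2. \tag{12}$$

Let $\mathbf A(\omega)=p\,\omega\omega^T-\mathbf I$, and define

$$\mathbf D_M(\mathbf G)=\mathbb E_\omega[\mathbf A(\omega)f_M(\omega,\mathbf G\omega)]\big/h_M(\mathbf G).$$

Lemma 1 gives $\|\mathbf D_M(\mathbf G)\|_F\le4\ell$ for every $\mathbf G$.

*One entry.* Fix $j,k$, and choose a set of two rows that contains both. Condition on the other rows of $\mathbf G$. The other coordinates of $\mathbf G\omega$ are now functions of $\omega$. Thus $h_M$ and $g_M^{jk}$ have the form required in Lemma 3.

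Let $\boldsymbol\Xi$ be an independent standard Gaussian $q\times p$ matrix with rows $\xi_i^T$. Let $\mathbf G'$ agree with $\rho\mathbf G+\tau\boldsymbol\Xi$ in the two chosen rows, and with $\mathbf G$ elsewhere. Since $\mathrm{Tr}\,\mathbf A(\omega)=0$ and $\omega^T\mathbf A(\omega)\omega=p-1$, two Gaussian integrations by parts give

$$\mathbb E_{\boldsymbol\Xi}\big[\xi_j^T\mathbf A(\omega)\xi_k\,f_M(\omega,\mathbf G'\omega)\big]=\tau^2(p-1)\,\mathbb E_{\boldsymbol\Xi}(\partial_j\partial_kf_M)(\omega,\mathbf G'\omega).$$

This includes the case $j=k$, where the extra term is a multiple of $\mathrm{Tr}\,\mathbf A(\omega)$. Averaging over $\omega$ verifies the hypothesis of Lemma 3 with

$$Y=\frac{\xi_j^T\mathbf D_M(\mathbf G')\xi_k}{\tau^2(p-1)}.$$

Apply that lemma and sum over $M$. The values of $\mu$ sum to $1$, and those of $\nu$ sum to $\eta^2$. Then average over the other rows.

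Let $\widetilde{\mathbf G}=\rho\mathbf G+\tau\boldsymbol\Xi$, with all rows perturbed. The triples $(\mathbf G',\xi_j,\xi_k)$ and $(\widetilde{\mathbf G},\xi_j,\xi_k)$ have the same law. We obtain

$$\sum_M\mathbb E\frac{(g^{jk}_M)^2}{h_M}\lesssim\frac{K^2}{p^2}\,\mathbb E\sum_Mh_M(\widetilde{\mathbf G})\big(\xi_j^T\mathbf D_M(\widetilde{\mathbf G})\xi_k\big)^2+\Lambda^2\sqrt\eta.$$

*All entries.* The matrix $\widetilde{\mathbf G}$ does not depend on $j,k$, and

$$\sum_{j,k}(\xi_j^T\mathbf D_M\xi_k)^2=\|\boldsymbol\Xi\mathbf D_M\boldsymbol\Xi^T\|_F^2\le16\ell^2\|\boldsymbol\Xi\|_2^4.$$

Furthermore, $\sum_Mh_M=1$ and $d^2\Lambda^2\sqrt\eta\le e^{4L-5K}\le1$. By (F2), the left side of Eq. (12) is $\lesssim K^2\ell^2d^2/p^2+1\lesssim R^2\ell^2L^2$. ∎

## C. Proof of Theorem 1

Consider a successful scheme with $n$ vectors. If $n>e^{3L}$, then Eq. (4) already holds. Otherwise, replace each message by a uniform one with probability $e^{-4L}$. All encoders become positive, and the success probability remains above $0.65$. After rescaling the data, the scheme works for all $\mathbf C$ with $(20/\kappa)\mathbf I\preceq\mathbf C\preceq20\,\mathbf I$.

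Success probabilities below are averaged over a random covariance matrix. We may therefore fix the shared seed at each stage.

**The innermost matrix.** Let $d/2\le d_0\le d$ and $k=\lfloor d_0/2\rfloor$. Let $\mathbf G_0$ be a standard Gaussian $(d_0-k)\times k$ matrix, and set

$$\mathbf C_0=\begin{pmatrix}\mathbf I&15\epsilon\,\mathbf B(\mathbf G_0)^T\\15\epsilon\,\mathbf B(\mathbf G_0)&\mathbf I\end{pmatrix}.$$

Its eigenvalues lie in $[1/2,3/2]$, and it is a $(22\epsilon/\sqrt d)$-Lipschitz function of $\mathbf G_0$. We claim that any $\mathbf C_e$ satisfying Eq. (1) for $\mathbf C_0$ with probability at least $0.55$ has

$$I(\mathbf G_0;\mathbf C_e)\ge d^2/50. \tag{13}$$

Let $N=k(d_0-k)$, so that $N\ge kd/4\ge d^2/20$. Let $\widehat{\mathbf G}$ be the lower left block of $\mathbf C_e$ multiplied by $\sqrt d/(15\epsilon)$. With probability at least $1/2$, Eq. (1) holds and $\|\mathbf G_0\|_2\le3\sqrt d$. In that case $\|\widehat{\mathbf G}-\mathbf G_0\|_2\le\sqrt d/10$, and hence $\|\widehat{\mathbf G}-\mathbf G_0\|_F\le\sqrt N/5$.

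Any ball of this radius has Gaussian measure at most $(\sqrt e/5)^N\le e^{-N}$, by the formula for its volume. Fano's inequality gives $I(\mathbf G_0;\mathbf C_e)\ge N/2-\log2$, which proves Eq. (13).

**The first term.** Take $d_0=d$ and $\mathbf C=\mathbf C_0$. By Eq. (8), every positive encoder has $J\le16\ell^2$. Eqs. (7) and (13) give

$$n\gtrsim d^3/(\ell^2\epsilon^2). \tag{14}$$

Since $\ell\le5bL$, this proves the bound by the first term of Eq. (4).

**The nested instance.** Put

$$\delta=640\Big(\frac{\epsilon}{d\kappa}\Big)^{1/R},\qquad\delta_1=\frac{\delta d}\epsilon,\qquad\delta_2=\dots=\delta_R=\delta.$$

It remains to show that

$$n\gtrsim\frac d{R^2\mathcal J\delta^2}, \tag{15}$$

because this gives the second term of Eq. (4). If $\delta_1>1/2$, then $d/\delta^2<4d^3/\epsilon^2$, and Eq. (14) suffices. We may thus assume that every $\delta_r\le1/2$.

Take $d_r=d-(R-r)p$ for $0\le r\le R$, and let $\mathbf C_0$ have dimension $d_0$. For $r\ge1$, let $\mathbf G_r$ be independent standard Gaussian $d_{r-1}\times p$ matrices. Set $\mathbf B_r=\mathbf B(\mathbf G_r)$ and

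$$\mathbf C_r=\begin{pmatrix}\mathbf I&\mathbf 0\\\mathbf B_r&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf I&\mathbf 0\\\mathbf 0&\delta_r\mathbf C_{r-1}\end{pmatrix}\begin{pmatrix}\mathbf I&\mathbf B_r^T\\\mathbf 0&\mathbf I\end{pmatrix}.$$

This is the covariance of the vector in Eq. (3) when $\mathbf x'\sim\mathcal N(\mathbf 0,\mathbf C_{r-1})$.

By induction, $\|\mathbf C_r\|_2\le10+\delta_r\|\mathbf C_{r-1}\|_2\le20$. The triangular factors have inverses of norm at most $4$, so

$$\lambda_{\min}(\mathbf C_r)\ge\frac12\prod_{i\le r}\frac{\delta_i}{16}\ge\frac{40^R}{2\kappa}\ge\frac{20}\kappa.$$

Thus $\mathbf C_R$ is admissible. The same product bound shows that $\delta_r\mathbf C_{r-1}\succeq\mathbf I/\kappa$.

For two values of the parameters, the differences satisfy

$$\|\Delta\mathbf C_r\|_F\le8\|\Delta\mathbf B_r\|_F+\tfrac12\|\Delta\mathbf C_{r-1}\|_F.$$

Hence $\mathbf C_r$ is a $(16/\sqrt d)$-Lipschitz function of $W_r=(\mathbf G_0,\dots,\mathbf G_r)$.

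**Eliminating a round.** Suppose, for a contradiction, that $n\le10^{-5}d/(R^2\mathcal J\delta^2)$. Consider an $r$-round scheme for $\mathbf C_r$, where $r\ge2$, with positive encoders and at most $n$ vectors. Let $\Pi$ be its first-round transcript.

The first-round encoders are fixed, and $\Theta=\delta\mathbf C_{r-1}$ is independent of $\mathbf G_r$. Apply Eq. (7) conditionally on $\mathbf G_r$, and then apply Lemma 4 for each value of $\Theta$. This gives

$$I(W_{r-1};\mathbf G_r,\Pi)=I(W_{r-1};\Pi\mid\mathbf G_r)\le\frac{128\,n\mathcal J\delta^2}{d}\le\frac{0.02}{R^2}.$$

By Pinsker's inequality, the joint law of $W_{r-1}$ and $(\mathbf G_r,\Pi)$ is within total variation distance $0.1/R$ of the product of its two marginals.

We now construct an $(r-1)$-round scheme for $\mathbf C_{r-1}$.

1. Draw $(\mathbf G_r,\Pi)$ from its marginal law, using the shared seed.
2. Transform each input $\mathbf x'$ into $(\mathbf u,\mathbf B_r\mathbf u+\sqrt\delta\,\mathbf x')$, using a private Gaussian vector $\mathbf u$.
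3. Run rounds $2,\dots,r$ of the original scheme, with $\Pi$ as its first transcript.
4. Output $\delta^{-1}\mathbf T\mathbf C_e\mathbf T^T$, where $\mathbf T=(-\mathbf B_r\ \ \mathbf I)$.

Since $\mathbf T\mathbf C_r\mathbf T^T=\delta\mathbf C_{r-1}$, the last step preserves Eq. (1). The new encoders are positive. Later rounds use fresh vectors, so their conditional law given $(W_{r-1},\mathbf G_r,\Pi)$ is unchanged. The success probability therefore drops by at most $0.1/R$.

**The last round.** After $R-1$ eliminations, we have a one-round scheme for $\mathbf C_1$ with success probability at least $0.55$. Its transcript $\Pi$, together with $\mathbf G_1$, yields an estimate of $\mathbf C_0$ by the same transformation with $\delta_1$ in place of $\delta$. However, Eq. (7) and Lemma 4 give

$$I(\mathbf G_0;\mathbf G_1,\Pi)\le\frac{n\mathcal J(22\epsilon\delta_1)^2}{2d}=242\,n\mathcal J\delta^2d<\frac{d^2}{50}.$$

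This contradicts Eq. (13). Hence Eq. (15) holds, and the theorem follows. ∎

## D. Proofs of Theorem 2 and the Corollaries

We use the matrix Bernstein inequality (Tropp, 2015). Let $\mathbf X_1,\dots,\mathbf X_N$ be i.i.d. centered $d\times d$ matrices with $\|\mathbf X_i\|_2\le\beta$. Suppose that $\|\mathbb E\mathbf X_i\mathbf X_i^T\|_2$ and $\|\mathbb E\mathbf X_i^T\mathbf X_i\|_2$ are at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\frac1N\sum_i\mathbf X_i\Big\|_2\ge s\Big)\le2d\exp\Big(-\frac{Ns^2}{2\sigma^2+2\beta s/3}\Big).$$

Run Algorithm 1 with $\gamma=\min\{\epsilon/8,\ \frac12(\epsilon/(2\kappa))^{1/R}\}$, and with $t^2$ a sufficiently large constant times $L$. Note that $\log(1/\gamma)\lesssim L$.

Suppose that $\mathbf U\succeq\mathbf C$ at the start of a round. Then $\mathbf z=\mathbf U^{-1/2}\mathbf x$ has covariance $\mathbf S\preceq\mathbf I$. By Cauchy–Schwarz and the Gaussian tail bound,

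$$\|\mathbb E\bar{\mathbf z}\bar{\mathbf z}^T-\mathbf S\|_2\le2\,\mathbb E\big[\|\mathbf z\|_2^2\,\mathbf 1\{\|\mathbf z\|_\infty>t\}\big]\le2\sqrt3\,d\,(2de^{-t^2/2})^{1/2}\le\gamma/2.$$

Given $\mathbf z$, the vectors $\mathbf y$ and $\mathbf y'$ are independent with mean $\bar{\mathbf z}$. They satisfy $\|\mathbf y\|_2^2=t^2d^2/k$ and

$$\mathbb E[\mathbf y\mathbf y^T\mid\mathbf z]\preceq\frac{d(k-1)}{k(d-1)}\,\bar{\mathbf z}\bar{\mathbf z}^T+\frac{t^2d}k\,\mathbf I.$$

For the centered version of $\mathbf y\mathbf y'^T$, we can therefore take $\beta,\sigma^2\lesssim t^4d^3/k^2$. A group of $O(L^3d^3/(b^2\gamma^2))$ vectors gives $\|\mathbf Z-\mathbf S\|_2\le\gamma$ with probability at least $1-1/(3R)$. On this event,

$$\mathbf C\preceq\mathbf U_{\rm new}\preceq\mathbf C+2\gamma\mathbf U.$$

With probability at least $2/3$, all rounds succeed. In that case

$$\mathbf C\preceq\mathbf C_e\preceq(1-2\gamma)^{-1}\mathbf C+(2\gamma)^R\mathbf I\preceq(1+\epsilon)\mathbf C.$$

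Since $\gamma^{-2}\lesssim\epsilon^{-2}+(\kappa/\epsilon)^{2/R}$, Theorem 2 follows. ∎

Corollary 1 is the case $R=1$ of the two theorems.

For Corollary 2, first take $R=\lceil2\log\kappa/\log d\rceil$. Theorem 2 gives $n_R\lesssim L^4d^4$, so $n_R\le d^5$ when $c_0$ is small.

Conversely, suppose that $n_R\le d^5$. If $R>L$, the required lower bound on $R$ is immediate. Otherwise Theorem 1 applies, and $R^6L^4b^2\le d^2$. It gives $\kappa^{2/R}\lesssim d^6$, and hence $R\gtrsim\log\kappa/\log d$. ∎

## E. Proof of Theorem 3

Here we reset the parameters of Appendix B and allow arbitrary encoders. Let $p=d-1$ and $t_0=320/\kappa$, and let $\mathbf G$ be a standard Gaussian $1\times p$ matrix. Consider

$$\mathbf x=\big(\mathbf u,\ \mathbf G\mathbf u/\sqrt d+\sqrt t\,w\big),\qquad t\in[t_0,2t_0],$$

where $\mathbf u$ and $w$ are independent and standard Gaussian.

With probability at least $8/9$, we have $\|\mathbf G\|_2\le3\sqrt d$. The covariance then lies in the rescaled class of Appendix C. Given such a $\mathbf G$, an estimate satisfying Eq. (1) determines $t$ within a factor $1\pm\epsilon$. The laws of the transcript and seed for $t_0$ and $2t_0$ are therefore at total variation distance at least $1/3$.

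We now bound the contribution of one fixed encoder. Write $\mathbf u=a\sqrt d\,\omega$ and condition on $a$. Put

$$f_M(\omega,v)=\mathbb E_w\,\psi_M(a\sqrt d\,\omega,\ av+\sqrt t\,w),\qquad\phi_M=\partial_tf_M=\frac{\partial_v^2f_M}{2a^2},\qquad g_M=\mathcal A\phi_M.$$

Since $\mathbb E|w^2-1|\le1$, we have $|\phi_M|\le1/(2t)\le\kappa$.

Let $K$ be the least even integer with $K\ge p(2^b\kappa)^{4/(p-1)}$. Then

$$\mathbb E\langle\omega,\omega'\rangle^K=\prod_{i=0}^{K/2-1}\frac{2i+1}{2i+p}\le\exp\Big(-\sum_{i=0}^{K/2-1}\frac{p-1}{2i+p}\Big)\le\Big(\frac pK\Big)^{(p-1)/2}\le(2^b\kappa)^{-2}.$$

By Eq. (9), Cauchy–Schwarz and Parseval, the polynomial $P=(g_M)_{<K}$ satisfies $\|g_M-P\|_{L^2}\le2^{-b}$.

We next use a standard argument for noise operators; see Eskenazis and Ivanisvili (2020). The function $\rho\mapsto\mathbb E[\mathrm{sign}(P)\,T_\rho P]$ is a polynomial of degree below $K$. It is bounded in absolute value by $\|P\|_{L^1}$ on $[-1,1]$, and it equals $\|P\|_{L^1}$ at $1$. By Markov's inequality for polynomials, its derivative on $[-1,1]$ is at most $K^2\|P\|_{L^1}$ in absolute value.

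Taking $\rho=1-1/(2K^2)$ gives $\|P\|_{L^1}\le2\|T_\rho P\|_{L^1}$. Hence

$$\|g_M\|_{L^1}\le2\|T_\rho g_M\|_{L^1}+3\cdot2^{-b}.$$

Put $\tau^2=1-\rho^2\ge1/(2K^2)$. Integration by parts in a standard Gaussian scalar $\xi$ gives

$$T_\rho g_M(\mathbf G)=\frac1{2a^2\tau^2}\,\mathbb E_{\omega,\xi}\big[(\xi^2-1)f_M(\omega,\rho\mathbf G\omega+\tau\xi)\big].$$

Since $\sum_Mf_M=1$, we conclude that $\sum_M\|g_M\|_{L^1}\le2K^2/a^2+3$.

Now average over $a$, using $\mathbb Ea^{-2}=d/(d-3)\le2$, and integrate over $t\in[t_0,2t_0]$. The two laws of one message are at total variation distance $O(K^2/\kappa)$, on average over $\mathbf G$.

Given $\mathbf G$ and the seed, the messages are independent. The distance between the transcripts is therefore at most the sum of these distances. Thus $nK^2/\kappa\gtrsim1$. Since $K^2\lesssim d^2(2^b\kappa)^{8/(d-2)}$, Eq. (6) follows. ∎
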